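\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sA{{\mathsf A}}
\def\sZ{{\mathsf Z}}
\def\cQ{{\mathcal Q}}
\def\cE{\mathbb{E}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\sloppy
\title{Limits of Finite Model Approximations for Partially Observed Markov Decision Processes with Average Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite models of partially observed Markov decision processes (POMDPs) obtained by partitioning the belief space and averaging over each cell with a weighting measure, both chosen independently of the POMDP. Saldi, Y\"uksel, and Linder showed that such models are asymptotically optimal for the discounted cost and left the average cost open. We show that the extension fails. First, there are two three-state POMDPs, one uncontrolled and one with action space $[0,1]$, such that every partition and weighting misestimates the optimal average cost of one of them by nearly half the range of the cost. Second, for finite state and action spaces and positive transition probabilities, the optimal costs converge but the policies need not be near optimal. For every sequence of interval quantizers with vanishing mesh and weights inside the cells, a fixed two-state POMDP suffers a constant loss infinitely often. Third, we determine the best that can be done by solving a discounted finite model instead. With $d+1$ states, transition probabilities at least $1/(4(d+1))$, and $N$ cells, the minimax average loss has order $N^{-1/(2d)}$. The minimum is over all discount factors and all schemes having either point weights, or convex cells and weights inside the cells. The type lattice attains this rate.
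\end{abstract}

\section{Introduction}\label{sec:intro}

A POMDP is equivalent to a fully observed process, the belief-MDP, whose state is the conditional law of the hidden state. Saldi, Y\"uksel, and Linder \cite{SYL} approximate this process in three steps. They partition the belief space into finitely many cells, average the cost and the transition probability over each cell with a weighting measure, and solve the resulting finite model. The controller then computes the exact belief and applies the action assigned to its cell. For the discounted cost, the loss of this policy vanishes as the cells shrink. For finite state spaces, they propose the type lattice of \cite{Rez11} as the quantizer.

The average cost is left in \cite{SYL} as a task for the future, because the drift and minorization conditions of the fully observed theory \cite{SYL17} are generally unavailable for the belief-MDP. One may hope that this is an obstacle only for the proof. Failing that, one may hope that a better partition, better weights, or good ergodicity of the hidden chain will repair the construction. We examine each of these possibilities.

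The closest earlier results are the following. (i) Demirci, Kara, and Y\"uksel \cite{DKY} assume that the belief kernel is a Wasserstein contraction. They show that a \emph{discounted} finite model yields a nearly average optimal policy if the discount factor $\beta$ is close to one and the cells are then taken small enough. For cells of diameter $\delta$, the available bound on the unnormalized discounted loss has order $\delta/(1-\beta)^2$; see \cite{KY}. (ii) Yu and Bertsekas \cite{YuBe04} obtain lower bounds on the optimal average cost from finite models that interpolate between grid points. Chatterjee et al.\ \cite{CLSZ} approximate the long-run value under a Doeblin-type condition. These constructions differ from the one studied here. (iii) Approximating the optimal average cost of a finite POMDP is undecidable \cite{MHC}, although finite-memory policies are near optimal \cite{CSZ}. Undecidability excludes computable error bounds, but it does not exclude convergence. (iv) For general MDPs, Tsitsiklis and Van Roy \cite{TVR} showed that the factor $(1-\beta)^{-2}$ in the loss of state aggregation is tight. Van Roy \cite{Roy06} showed how strongly this loss depends on the weights as $\beta\uparrow1$. We borrow from these works the idea of a policy that keeps paying for a transition that occurs only in the aggregated model. Their examples are built together with the aggregation. Here the quantizer is given first, and the example must be a belief-MDP. (v) The lower bounds of \cite{KES} concern controllers with finite memory, whereas the policies of \cite{SYL} use the exact belief.

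\textbf{Contributions of the paper.} Costs take values in $[0,1]$, and the partition and weights do not depend on the POMDP. (i) We give two three-state POMDPs, one of which has action space $[0,1]$, such that \emph{every} Borel partition and weighting misestimates the optimal average cost of one of them by nearly $1/2$ (Theorem~\ref{thm:value}). (ii) For finite state and action spaces and positive transition probabilities, the optimal average costs do converge (Theorem~\ref{thm:upper}). Nevertheless, for every sequence of interval quantizers with vanishing mesh and weights inside the cells, there is a fixed two-state POMDP of this kind whose finite models infinitely often produce a policy with the worst possible average cost (Theorem~\ref{thm:policy}). Its belief kernel is a contraction. (iii) For $d+1$ states and transition probabilities at least $1/(4(d+1))$, the minimax average loss of a $\beta$-discounted finite model with $N$ cells has order
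\[
\min\Bigl\{1,\;1-\beta+\frac{N^{-1/d}}{1-\beta}\Bigr\}.
\]
The minimum is over schemes having either point weights, or convex cells and weights inside the cells (Theorem~\ref{thm:rate}). We also obtain the matching lower bound for the discounted loss. (iv) For the type lattice with denominator $n$, discount factors $\beta_n$ yield asymptotically average optimal policies for all POMDPs as in (ii) if and only if $\beta_n\to1$ and $n(1-\beta_n)\to\infty$ (Corollary~\ref{cor:joint}).

Section~\ref{sec:model} defines the finite models. Section~\ref{sec:value} treats their optimal costs in general, and Section~\ref{sec:upper} gives upper bounds under positivity. Section~\ref{sec:policy} contains the counterexamples for policies, Section~\ref{sec:rate} establishes the optimal rate, and Section~\ref{sec:conc} concludes.

\section{Partially Observed Markov Decision Processes and Their Finite Models}\label{sec:model}

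\subsection{The Belief-MDP}

The state space $\sX$ has $m=d+1\ge2$ points, the action space $\sA$ is a compact metric space, and the observation space $\sY$ is Borel. The transition probability $p(\,\cdot\,|x,a)$ and the cost $c(x,a)\in[0,1]$ are continuous in $a$, and $r(\,\cdot\,|x)$ is the observation channel. All such models satisfy the standing assumptions of \cite{SYL}.

The belief space $\sZ$ is the probability simplex on $\sX$, with vertices $e_x$ and the $\ell_1$ norm $\|\cdot\|$. For $\gamma:\sX\to[0,1]$, we write $\gamma\cdot z=\sum_x\gamma(x)z(x)$. We have
\begin{equation}\label{eq:tv}
\gamma\cdot(z-z')\le\tfrac12\|z-z'\|,
\end{equation}
with equality when $\gamma$ is the indicator of $\{x:z(x)>z'(x)\}$.

As in \cite{SYL}, the belief-MDP starts at $z_0=\mu$ and has cost $\tilde c(z,a)=c(\,\cdot\,,a)\cdot z$. Given $z_t=z$ and $a_t=a$, the next state has law
\[
T_az\coloneqq\sum_x z(x)\,p(\,\cdot\,|x,a).
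\]
The belief $z_{t+1}$ is the corresponding posterior given $y_{t+1}$, and its law is denoted by $\eta(\,\cdot\,|z,a)$. We call the POMDP \emph{blind} if $\sY$ is a single point. In that case $z_{t+1}=T_{a_t}z_t$. Any finite family of affine maps $T_a:\sZ\to\sZ$ defines blind dynamics through $p(\,\cdot\,|x,a)=T_ae_x$.

We normalize the discounted cost and use the index $\beta=1$ for the average cost:
\begin{align*}
J_\beta(\pi,\mu)&\coloneqq(1-\beta)\sum_{t\ge0}\beta^t\,\cE^\pi_\mu\,\tilde c(z_t,a_t),\quad 0<\beta<1,\\
J_1(\pi,\mu)&\coloneqq\limsup_{T\to\infty}\frac1T\sum_{t<T}\cE^\pi_\mu\,\tilde c(z_t,a_t).
\end{align*}
The infimum over all policies is $J^*_\beta(\mu)$.

\subsection{Finite Models}

A \emph{scheme} $\cQ$ consists of a Borel partition $S_1,\dots,S_N$ of $\sZ$ and probability measures $\nu_i$ with $\nu_i(S_i)=1$, called weights. Let $Q(z)$ be the index of the cell containing $z$, and let $b_i=\int z\,\nu_i(dz)$. The \emph{mesh} $\delta$ is the largest diameter of a cell. The finite model of \cite{SYL} has states $1,\dots,N$, action space $\sA$, and
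\begin{align*}
\hat c(i,a)&\coloneqq\int\tilde c(z,a)\,\nu_i(dz)=\tilde c(b_i,a),\\
\hat p(j|i,a)&\coloneqq\int\eta(S_j|z,a)\,\nu_i(dz).
\end{align*}
Its optimal costs are denoted by $\hat J^*_\beta(i)$ for $0<\beta\le1$.

Suppose that $\sA$ is finite. A map $f:\{1,\dots,N\}\to\sA$ is \emph{$\beta$-optimal} if, as a stationary policy, it attains $\hat J^*_\beta(i)$ for every $i$. Such maps exist for all $\beta\in(0,1]$, and $\hat J^*_\beta\to\hat J^*_1$ as $\beta\uparrow1$ \cite{Put}. The extended policy is $a_t=f(Q(z_t))$. Its loss under the criterion $\alpha\in(0,1]$ is
\[
L_\alpha(f,\mu)\coloneqq J_\alpha(f\circ Q,\mu)-J^*_\alpha(\mu).
\]

We call $\cQ$ a \emph{point scheme} if every $\nu_i$ is a point mass. Its cells may be arbitrary Borel sets. We call $\cQ$ a \emph{convex scheme} if there are convex sets $O_i$, open relative to $\sZ$, such that
\[
O_i\subset S_i\subset\overline{O_i}\quad\text{and}\quad\nu_i(O_i)=1.
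\]
Every Euclidean nearest neighbor quantizer gives a convex scheme, with any rule for ties, if its weights are point masses at the grid points or are absolutely continuous.

The \emph{type lattice} with denominator $n$ is the Euclidean nearest neighbor quantizer for the grid $\sZ\cap n^{-1}\mathbb Z^m$, with point masses at the grid points. It has at most $(n+1)^d$ cells. Every belief is within $1/n$ of some grid point in each coordinate. Its nearest grid point is therefore within $\sqrt m/n$ in the Euclidean norm, and so
\begin{equation}\label{eq:mesh}
\delta\le 2m/n.
\end{equation}

\section{Optimal Costs of the Finite Models}\label{sec:value}

In this section, no restriction is placed on the cells or the weights. Let $\sX=\{1,2,3\}$ and $\sY=\{0,1\}$. Fix $\sigma\in(0,1)$ and put $\mu_s=(1-s)e_1+se_2$ for $s\in[0,1]$.

The model $M_1$ has a single action. States $1$ and $2$ are absorbing, and state $3$ moves to state $2$. The observation $y=1$ has probability $1/4$ in state $2$ and probability zero in the other states. The cost is $1_{\{x\ne1\}}$. Thus $J^*_\beta(z)=1-z(1)$ for all $\beta$.

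The model $M_2$ has $\sA=[0,1]$. States $2$ and $3$ are absorbing, and
\[
p(\,\cdot\,|1,a)=\sigma a\,e_3+(1-\sigma a)\,\mu_a.
\]
The observation is $y=1_{\{x=3\}}$ and the cost is $1_{\{x\neq3\}}$. For every action, $p(3|1,a)/\sigma\le p(2|1,a)/(1-\sigma)$. Starting from state $1$, every policy therefore reaches state $3$ with probability at most $\sigma$. Hence $J^*_\beta(e_1)\ge1-\sigma$, while $J^*_\beta(e_3)=0$.

Let $E_\beta(\cQ)$ be the largest value of $|\hat J^*_\beta(Q(\mu))-J^*_\beta(\mu)|$ over the four pairs of model and initial belief
\[
(M_1,e_2),\quad(M_1,\mu_\sigma),\quad(M_2,e_1),\quad(M_2,e_3).
\]

\begin{theorem}\label{thm:value}
For every scheme $\cQ$ on the three-state simplex,
\[
E_1(\cQ)\ge\frac{1-\sigma}2\quad\text{and}\quad\liminf_{\beta\uparrow1}E_\beta(\cQ)\ge\frac{1-\sigma}2.
\]
\end{theorem}

\begin{proof}
Let $k=Q(e_1)$. We distinguish two cases, according to whether the scheme ever rounds a positive risk of state $2$ to zero.

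\emph{Case 1: $\nu_k$ is the point mass at $e_1$, and $\mu_a\in S_k$ for some $a\in(0,1]$.} In the finite model of $M_2$, this action leads from $k$ to $Q(e_3)$ with probability $\sigma a$, and back to $k$ otherwise. By repeating it, the controller reaches $Q(e_3)$ in mean time at most $1/(\sigma a)$. Therefore, for every $\beta\in(0,1]$,
\[
\hat J^*_\beta(k)-\hat J^*_\beta(Q(e_3))\le\frac{1-\beta}{\sigma a}.
\]
On the other hand, $J^*_\beta(e_1)-J^*_\beta(e_3)\ge1-\sigma$. Thus $2E_\beta(\cQ)\ge1-\sigma-(1-\beta)/(\sigma a)$.

\emph{Case 2: Case 1 does not hold.} Let $I$ be the set of cells whose weight is not the point mass at $e_1$. Only $k$ can be missing from $I$. Since Case~1 is excluded, $Q(\mu_s)\in I$ for all $s>0$.

Consider the finite model of $M_1$, which is a Markov chain. Every posterior has the form $\mu_s$, and $s>0$ unless the preceding belief is $e_1$. It follows that $I$ is closed. Indeed, either $I$ contains all cells, or $k\notin I$ and no weight in $I$ charges $e_1$.

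From $i\in I$, the observation $y=1$ has probability $(1-b_i(1))/4>0$ and leads to $Q(e_2)$. Hence the chain has a single recurrent class in $I$, and $\hat J^*_1$ is constant on $I$. In particular, it takes the same value at $Q(e_2)$ and $Q(\mu_\sigma)$. The true costs at these beliefs differ by $1-\sigma$. This proves the first claim, and the second follows from $\hat J^*_\beta\to\hat J^*_1$.
\end{proof}

Along any sequence of schemes, one fixed pair among the four thus has error at least $(1-\sigma)/2$ infinitely often. The constant guess $1/2$ has error at most $1/2$, and $\sigma$ can be arbitrarily small. Theorem~\ref{thm:value} also shows that no choice of schemes makes the normalized discounted costs converge uniformly in $\beta$.

\begin{remark}\label{rem:m1}
Case~1 uses the whole action space $[0,1]$, as does the finite-state model of \cite{SYL}. For the usual schemes, the uncontrolled model $M_1$ suffices. Nonatomic weights fall under Case~2. For the type lattice with $n>1/(2\sigma)$, a grid point other than $e_1$ has mass at least $1/n$ outside state $1$. Its posteriors are then of the form $\mu_s$ with $s\ge3/(4n)$, and these are not rounded to $e_1$. So the cells other than $k$ form a closed set containing $Q(e_2)$ and $Q(\mu_\sigma)$, and the argument of Case~2 applies.
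\end{remark}

\section{Upper Bounds under Positive Transition Probabilities}\label{sec:upper}

The preceding models have absorbing states. We now impose a strong form of ergodicity on the hidden chain. The channel remains arbitrary.

\begin{assumption}\label{as:pos}
(a) $\sA$ is finite. (b) There is $\varepsilon>0$ such that $p(x'|x,a)\ge\varepsilon$ for all $x,x',a$.
\end{assumption}

The next theorem combines two standard arguments. These are the use of concavity to bound the span of the value function (cf.\ \cite{Pla80,RuSt94}) and the aggregation estimate of \cite{TVR}. We include the proof because we need bounds that are explicit in $\beta$.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:pos} holds, and let $\cQ$ be any scheme with mesh $\delta$. For all $\mu\in\sZ$ and $\beta\in(0,1]$,
\begin{equation}\label{eq:val}
|\hat J^*_\beta(Q(\mu))-J^*_\beta(\mu)|\le\delta/\varepsilon^2.
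\end{equation}
If $\beta<1$, then every $\beta$-optimal $f$ satisfies
\begin{align}
L_\beta(f,\mu)&\le\frac{2\delta}{\varepsilon^2(1-\beta)},\label{eq:disc}\\
L_1(f,\mu)&\le\frac{1-\beta}\varepsilon+\frac{2\delta}{\varepsilon^2(1-\beta)}.\label{eq:avg}
\end{align}
\end{theorem}

\begin{proof}
Fix $\beta<1$. Put $V=J^*_\beta/(1-\beta)$, $v=\inf V$, and $s=\sup V-v$. Let $W(\xi)$ be the expectation of $V$ at the posterior obtained from the prior $\xi$ and one observation. The Bellman equation reads $V=\min_aq(\,\cdot\,,a)$, where
\[
q(z,a)=\tilde c(z,a)+\beta W(T_az).
\]
The function $W$ is the optimal cost when an observation precedes the first action. It is thus an infimum of linear functions, hence concave. Also, $v\le W\le v+s$.

If $\xi\ge(1-u)\xi'$ coordinatewise for some $u\in[0,1]$, then concavity gives $W(\xi)\ge(1-u)W(\xi')+uv$. Consequently,
\begin{equation}\label{eq:conc}
W(\xi')-W(\xi)\le us.
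\end{equation}
All predicted laws $T_az$ have coordinates at least $\varepsilon$, so \eqref{eq:conc} applies to any two of them with $u=1-\varepsilon$. The Bellman equation then gives $s\le1+(1-\varepsilon)s$, that is, $s\le1/\varepsilon$. By \eqref{eq:tv}, $T_az$ and $T_az'$ differ by at most $\|z-z'\|/2$ in each coordinate. So \eqref{eq:conc} applies to them with $u=\min\{1,\|z-z'\|/(2\varepsilon)\}$. Hence
\begin{equation}\label{eq:lip}
|q(z,a)-q(z',a)|\le\|z-z'\|/\varepsilon^2.
\end{equation}

Let $\hat V$ and $\hat q$ be the corresponding functions for the finite model, and let $G=\sup_z|\hat V(Q(z))-V(z)|$. By \eqref{eq:lip},
\[
|\hat q(Q(z),a)-q(z,a)|\le\delta/\varepsilon^2+\beta G.
\]
Minimizing over $a$ shows that $G\le\delta/\varepsilon^2+\beta G$. Both $G$ and the right side of the last display are therefore at most $\delta/(\varepsilon^2(1-\beta))$. This proves \eqref{eq:val} for $\beta<1$. It also shows that $\varphi=f\circ Q$ satisfies
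\begin{equation}\label{eq:gap}
q(z,\varphi(z))\le V(z)+\Delta\quad\text{for all }z,
\end{equation}
with $\Delta=2\delta/(\varepsilon^2(1-\beta))$. Iterating \eqref{eq:gap} proves \eqref{eq:disc}.

Put $h=V-v$, so that $0\le h\le1/\varepsilon$. The quantity
\[
\tilde c(z,a)+\int h(z')\,\eta(dz'|z,a)-h(z)
\]
is at least $(1-\beta)v$ for every $a$. For $a=\varphi(z)$, it is at most $(1-\beta)(v+1/\varepsilon)+\Delta$. Summing along trajectories gives, for any $\varphi$ and $\Delta$ satisfying \eqref{eq:gap},
\begin{equation}\label{eq:sand}
(1-\beta)v\le J^*_1(\mu)\le J_1(\varphi,\mu)\le(1-\beta)\Bigl(v+\frac1\varepsilon\Bigr)+\Delta.
\end{equation}
This proves \eqref{eq:avg}. Taking for $\varphi$ a minimizer of $q$, with $\Delta=0$, we get $|J^*_1-J^*_\beta|\le(1-\beta)/\varepsilon$. Letting $\beta\uparrow1$ now yields \eqref{eq:val} for $\beta=1$.
\end{proof}

\section{Policies Obtained from the Finite Models}\label{sec:policy}

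By \eqref{eq:val}, the finite model predicts the optimal average cost to within $O(\delta)$ under Assumption~\ref{as:pos}. We show that its optimal policies may still be useless. The following lemma gives conditions under which the finite model pays a fee $\kappa$ to leave a cell.

\begin{lemma}\label{lem:fee}
Let $\sA=\{0,1\}$ and
\begin{equation}\label{eq:cost}
c(x,a)=\tfrac12\bigl(\gamma(x)+\kappa a\bigr),
\end{equation}
where $\gamma:\sX\to[0,1]$ and $0<\kappa\le1$. Let $\beta\in(0,1]$ and $D>0$ satisfy $2(1-\beta)\kappa\le\beta D$. Suppose that a cell $i$ has the following properties.
\begin{itemize}
\item[(a)] $\hat p(i|i,0)=1$.
\item[(b)] There is a policy for the finite model started at $i$ which, at each time $t\ge1$ and with probability at least $1-D/8$, applies action $0$ in a cell $k$ with $\gamma\cdot b_k\le\gamma\cdot b_i-D$.
\end{itemize}
Then every $\beta$-optimal $f$ has $f(i)=1$.
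\end{lemma}

\begin{proof}
If $f(i)=0$, then the cost of $f$ from $i$ is $\gamma\cdot b_i/2$ by (a). The policy in (b) costs at most
\begin{multline*}
(1-\beta)\frac{\gamma\cdot b_i+\kappa}2+\beta\Bigl(\frac{\gamma\cdot b_i-D}2+\frac D8\Bigr)\\
\le\frac{\gamma\cdot b_i}2-\frac{\beta D}8,
\end{multline*}
which is strictly smaller.
\end{proof}

For the rest of this section, let $\sX=\sA=\{0,1\}$, and identify a belief with the probability $z\in[0,1]$ of state $1$. For $w\in(1/3,2/3)$ and $\kappa\in(0,1]$, let $M(w,\kappa)$ be the blind POMDP with cost $(x+\kappa a)/2$ and
\[
T_0z=w+\frac{z-w}4,\qquad T_1z=w-\frac{z-w}4.
\]
All its transition probabilities exceed $1/6$, and its belief kernel contracts distances by the factor $1/4$. Under every policy, $z_t\to w$. Hence always using action $0$ is average optimal, with cost $w/2$. Always using action $1$ gives the worst possible average cost, $(w+\kappa)/2$.

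\begin{theorem}\label{thm:policy}
(i) Let $\{\cQ_n\}$ be any sequence of convex schemes on $[0,1]$ with mesh tending to zero. For all $w$ in a residual subset of $(1/3,2/3)$, there are infinitely many $n$ such that every $1$-optimal $f$ for the $n$th finite model of $M(w,1)$ satisfies
\[
L_1(f,\mu)=1/2\quad\text{for all }\mu.
\]

(ii) Consider the type lattice with denominator $n$. Suppose that the fractional part of $nw+1/2$ lies in $(0,1/10)$, and that $\beta\in(0,1]$ satisfies $2n(1-\beta)\kappa\le\beta$. Then every $\beta$-optimal $f$ for the finite model of $M(w,\kappa)$ satisfies $L_1(f,\mu)=\kappa/2$ for all $\mu$.
\end{theorem}

\begin{proof}
Fix a convex scheme. Let $\tau$ be the common endpoint of an interval $O_j$ on the left and an interval $O_i$ on the right, and put $D=b_i-b_j>0$. Suppose that $w=\tau+s\in O_i$. Then $T_0$ maps $O_i$ into itself, so condition (a) of Lemma~\ref{lem:fee} holds.

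Let $g$ be the policy that uses action $0$ in the cells to the left of $\tau$ and action $1$ in those to the right. Every left cell $k$ has $b_k\le b_i-D$. Thus condition (b), with $\gamma(x)=x$, follows from
\begin{equation}\label{eq:left}
\nu_k\{z:T_{g(k)}z<\tau\}\ge1-D/8\quad\text{for all }k.
\end{equation}
Whenever the lemma applies, $f(i)=1$. Since $z_t\to w\in O_i$, the extended policy eventually uses action $1$ forever, and its loss is $\kappa/2$.

(i) Take $\tau\in(1/3,2/3)$. At $s=0$, we have $T_0z<\tau$ for $z<\tau$ and $T_1z<\tau$ for $z>\tau$. No weight charges $\tau$. By dominated convergence, \eqref{eq:left} therefore holds for all sufficiently small $s>0$. So the conclusion holds for $\cQ_n$ on an open set $U_n$ of values of $w$, which contains an interval immediately to the right of each such endpoint. Since the mesh vanishes, $\bigcup_{n\ge l}U_n$ is open and dense in $(1/3,2/3)$ for every $l$. The intersection of these sets is the required residual set, and it is dense by Baire's theorem.

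(ii) The hypothesis says that $w=\tau+s$ for a cell endpoint $\tau$ and $0<s<1/(10n)$. Here $D=1/n$. Grid points on the right satisfy $z\ge\tau+1/(2n)$, and hence
\[
T_1z\le\tau+\frac{5s}4-\frac1{8n}<\tau.
\]
Grid points on the left satisfy $T_0z\le\tau+3s/4-1/(8n)<\tau$. This proves \eqref{eq:left}.
\end{proof}

For an explicit instance, take $M(6/11,1)$. Whenever $n\equiv1\pmod{11}$, every average optimal policy of the type lattice model has loss $1/2$ from every initial belief.

In $M(w,\kappa)$, the two actions share a fixed point that lies near a cell boundary. The next example has neither coincidence, yet it rules out every polynomial rate along every subsequence.

\begin{example}\label{ex:log}
Take any $w\in(1/3,2/3)$ and the blind POMDP with cost $(x+a)/2$ and
\[
T_0z=w+\tfrac9{10}(z-w),\qquad T_1z=w-\tfrac1{20}.
\]
Assumption~\ref{as:pos} holds. We claim that for the type lattice with $n\ge100$, every $1$-optimal $f$ satisfies
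\[
L_1(f,w)\ge\frac1{40\ln n}.
\]

In the finite model, each grid point at distance less than $5/n$ from $w$ is absorbing under action $0$. Let $z^-$ be the grid point in $(w-4/n,w-3/n]$. Action $1$ moves the finite model to a grid point below $z^-$, and action $0$ then keeps it at or below $z^-$. Hence $\hat J^*_1\le(w-3/n)/2$. A cell meeting $[w-1/n,w]$ has its grid point within $3/(2n)$ of $w$, so staying there costs more than this. Thus $f=1$ on every such cell.

The exact belief, started at $w$, remains in $[w-1/20,w]$. After $k$ consecutive uses of action $0$, it is within $(9/10)^k/20$ of $w$. So the extended policy uses action $1$ at least once in every
\[
1+\Bigl\lceil\frac{\ln(n/20)}{\ln(10/9)}\Bigr\rceil\le10\ln n
\]
steps. With $h(z)=5(z-w)$, the quantity $\tilde c(z,a)+h(T_az)-h(z)$ equals $w/2$ for $a=0$. It is at least $w/2+1/4$ for $a=1$ and $z\le w$. Summing along the trajectory and using $J^*_1(w)\le w/2$ proves the claim.
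\end{example}

\section{The Optimal Rate of Approximation}\label{sec:rate}

In view of \eqref{eq:avg}, one can avoid this failure by solving a discounted finite model, as in \cite{DKY}. We now show that \eqref{eq:disc} and \eqref{eq:avg} cannot be improved by any point scheme or convex scheme.

For a scheme $\cQ$ and $\alpha,\beta\in(0,1]$, define
\[
\Gamma_\alpha(\cQ,\beta)\coloneqq\sup_{M,\,\mu}\;\min_{f\ \beta\text{-optimal}}L_\alpha(f,\mu),
\]
where $M$ ranges over the $m$-state POMDPs that satisfy Assumption~\ref{as:pos} with $\varepsilon=1/(4m)$. The minimum resolves ties in favor of the scheme. We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:rate}
Let $\cQ$ be a point scheme or a convex scheme with at most $N$ cells. For every $\beta\in(0,1]$,
\begin{align}
\Gamma_\beta(\cQ,\beta)&\ge\frac1{64m}\min\Bigl\{1,\frac{N^{-1/d}}{1-\beta}\Bigr\},\label{eq:low1}\\
\Gamma_1(\cQ,\beta)&\ge\frac1{128m}\min\Bigl\{1,1-\beta+\frac{N^{-1/d}}{1-\beta}\Bigr\}.\label{eq:low2}
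\end{align}
Conversely, for $N\ge4^d$, a type lattice with at most $N$ cells satisfies both reverse inequalities, with constants depending only on $m$ and for every choice of $\beta$-optimal $f$.
\end{theorem}

In particular, the infimum of $\Gamma_1(\cQ,\beta)$ over these schemes and all $\beta$ has order $N^{-1/(2d)}$. This order is attained with $1-\beta=N^{-1/(2d)}$.

For the proof, we need two cells that touch but whose weights have distant means. A large cell does not by itself provide such a pair, since its neighbors may have weights close to its own. We use a fixed point argument instead.

Let $\bar z$ be the uniform belief, let $R=1/m$, and let $B$ be the closed ball of radius $R$ about $\bar z$ in the affine hull of $\sZ$. Every point of $B$ has coordinates at least $1/(2m)$. Put $C_i=\overline{S_i\cap B}$ and
\begin{align*}
\rho&\coloneqq\sup_{z\in B}\|z-b_{Q(z)}\|,\\
\lambda&\coloneqq\max\{\|b_i-b_j\|:C_i\cap C_j\ne\emptyset\}.
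\end{align*}

\begin{lemma}\label{lem:geom}
Every scheme with at most $N$ cells has $\rho\ge RN^{-1/d}$. If $\rho\le R/2$, then also $\lambda\ge(R/2)N^{-1/d}$.
\end{lemma}

\begin{proof}
The balls of radius $\rho$ about the points $b_i$ cover $B$. Comparing $d$-dimensional volumes proves the first claim.

For $z\in B$, let $\Phi(z)$ be the convex hull of $\{b_i:z\in C_i\}$. This set-valued map has a closed graph and nonempty compact convex values. Every point of $\Phi(z)$ is within $\rho$ of $z$, and $\Phi(z)$ has diameter at most $\lambda$.

Suppose $\rho\le R/2$, and let $y\in B$ satisfy $\|y-\bar z\|\le R/2$. Then $z\mapsto y+z-\Phi(z)$ maps $B$ to subsets of $B$. By Kakutani's fixed point theorem, there is $z\in B$ with $y\in\Phi(z)$. Hence $y$ is within $\lambda$ of some $b_i$. So $N$ balls of radius $\lambda$ cover a ball of radius $R/2$, and another volume comparison completes the proof.
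\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $\Gamma_\alpha=\Gamma_\alpha(\cQ,\beta)$, where $\alpha\in\{\beta,1\}$. All models below are blind and have two actions.

\emph{Step 1: $\Gamma_\alpha\ge\rho/4$.} Take $z\in B$ with $z\ne b\coloneqq b_{Q(z)}$. By \eqref{eq:tv}, choose $\gamma$ with $\gamma\cdot(z-b)=\|z-b\|/2$. Let both $T_0$ and $T_1$ be constant with value $z$, and set
\[
c(x,0)=\gamma\cdot(z+b)/2,\qquad c(x,1)=\gamma(x).
\]
The finite model strictly prefers action $1$ at $Q(z)$. From $\mu=z$, this loses $\|z-b\|/4$ at every stage. Now take the supremum over $z$.

\emph{Step 2: $\Gamma_1\ge(1-\beta)R/6$.} We may assume $\beta<1$. Label the states $1,\dots,m$, and let $T_a$ be constant with value
\[
u_a=\bar z+(-1)^a\tfrac R2(e_1-e_2)\in B.
\]
Use the cost \eqref{eq:cost} with $\gamma=1_{\{x=1\}}$. The unnormalized value of cell $i$ in the finite model is $\gamma\cdot b_i/2$ plus a constant. So action $0$ is the only optimal action in every cell if
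\[
\kappa>\beta\,\gamma\cdot(b_{Q(u_0)}-b_{Q(u_1)}).
\]
By \eqref{eq:tv}, this holds when $\kappa>\beta R+\rho$. Comparing with the policy that always uses action $1$, we obtain
\begin{equation}\label{eq:myopic}
L_1(f,\mu)\ge(R-\kappa)/2\quad\text{if }\beta R+\rho<\kappa<R.
\end{equation}
Thus $2\Gamma_1\ge(1-\beta)R-\rho$, which is trivially true if no such $\kappa$ exists. Adding $4\Gamma_1\ge\rho$ proves the claim.

\emph{Step 3: if $\lambda>0$, then $\Gamma_\alpha\ge\kappa/4$, where}
\[
\kappa=\min\Bigl\{1,\frac{\beta\lambda}{4(1-\beta)}\Bigr\}.
\]
Take $i,j$ with $\|b_i-b_j\|=\lambda$ and $w\in C_i\cap C_j$. Label the pair so that $b_i\ne w$. Put $D=\lambda/2$, choose $\gamma$ with $\gamma\cdot(b_i-b_j)=D$, and use the cost \eqref{eq:cost}. Then $2(1-\beta)\kappa\le\beta D$. Let $\zeta>0$ be small. We construct the dynamics separately for the two kinds of scheme.

\emph{Convex schemes.} Interiors are taken in the affine hull of $\sZ$. If $k\in\{i,j\}$ and $z\in O_k$, then the open segment from $z$ to $w$ lies in the interior of $O_k$. Indeed, its points near $z$ do so, because $O_k$ is relatively open and $w$ is interior to $\sZ$. The remaining points do so by convexity, because $w\in\overline{O_k}$.

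In particular, $(3w+z)/4$ is interior to $O_j$ for $\nu_j$-almost every $z$. By dominated convergence, we can choose $w'\in O_i$ within $\zeta$ of $w$ such that the map $T_0z=(3w'+z)/4$ satisfies
\[
\nu_j\{z:T_0z\in O_j\}\ge1-D/8.
\]
This map sends $O_i$ into itself, and $T_0w$ is interior to $O_i$. We can therefore choose $u\in O_j$ within $\zeta$ of $w$ such that $T_0u\in O_i$. Let $T_1$ be constant with value $u$. For small $\zeta$, all transition probabilities are at least $1/(4m)$.

Condition (a) of Lemma~\ref{lem:fee} holds at $i$. Condition (b) holds for the policy that uses action $0$ at $j$ and action $1$ elsewhere. Hence $f(i)=1$ for every $\beta$-optimal $f$.

Start the exact belief at $\mu=T_0u\in S_i$. Action $1$ takes it to $u$. If $f(j)=1$, it stays there. If $f(j)=0$, it returns to $\mu$. In either case, the extended policy uses action $1$ at every even time. Under this policy, and also under the constant action $0$, the belief stays on the segment $[w',u]$ and hence within $\zeta$ of $w$.

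\emph{Point schemes.} Here the weights are the point masses at the $b_k$. Choose $w'\in S_i$ and $u\in S_j$ within $\zeta$ of $w$. Choose affine functions $\ell_0,\ell_1$ with
\[
\ell_0(b_i)=0,\quad\ell_0(b_j)=1,\quad\ell_1(w')=0,\quad\ell_1(b_i)=1.
\]
By the equality case of \eqref{eq:tv}, we may take $|\ell_0|\le2/\lambda$ and $|\ell_1|\le2/\|b_i-w'\|$ on $\sZ$. Since $b_i\neq w$, these bounds stay finite as $\zeta\to0$. Set
\[
T_az=w'+\ell_a(z)(u-w').
\]
Both maps send $\sZ$ to within $O(\zeta)$ of $w$. For small $\zeta$, they define transition probabilities that are at least $1/(4m)$.

In the finite model, action $0$ fixes both $i$ and $j$, while action $1$ moves $i$ to $j$. Lemma~\ref{lem:fee} gives $f(i)=1$. However, $T_1w'=w'$. From $\mu=w'$, the extended policy therefore uses action $1$ forever.

For both kinds of scheme, compare the extended policy with the constant action $0$. Their beliefs stay within $O(\zeta)$ of $w$, so the terms involving $\gamma$ differ by $O(\zeta)$. The extended policy also pays $\kappa/2$ at every even time, and these times have weight $1/(1+\alpha)\ge1/2$. Letting $\zeta\to0$ completes Step~3.

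\emph{Step 4: conclusion.} If $\rho>R/2$, then Step~1 gives $\Gamma_\alpha\ge R/8$. If $\beta<1/2$, then Step~1 and Lemma~\ref{lem:geom} give
\[
\Gamma_\alpha\ge\frac{RN^{-1/d}}4\ge\frac{RN^{-1/d}}{8(1-\beta)}.
\]
In the remaining case, Step~3 and Lemma~\ref{lem:geom} give
\[
\Gamma_\alpha\ge\frac14\min\Bigl\{1,\frac{RN^{-1/d}}{16(1-\beta)}\Bigr\}.
\]
So the right side of \eqref{eq:low1} is a lower bound for both $\Gamma_\beta$ and $\Gamma_1$. Averaging this bound with that of Step~2 proves \eqref{eq:low2}.

For the converse, take the denominator $n=\lfloor N^{1/d}\rfloor-1\ge N^{1/d}/2$. This type lattice has at most $N$ cells, and $\delta\le4mN^{-1/d}$ by \eqref{eq:mesh}. Now apply \eqref{eq:disc}, \eqref{eq:avg}, and the trivial bound $L_\alpha\le1$.
\end{proof}

\begin{remark}
(a) For small $\zeta$, every map $T_a$ in this proof contracts $\|\cdot\|$ by a factor of at most $1/4$. Hence the factor $(1-\beta)^{-2}$ in the unnormalized bounds surveyed in \cite{KY} is necessary even for contracting belief kernels.

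(b) The square root in $N^{-1/(2d)}$ is caused by solving the finite model. To see this, use on each cell an action that minimizes the true $q(z,\,\cdot\,)$ at one point of that cell. By \eqref{eq:lip}, this policy satisfies \eqref{eq:gap} with $\Delta=2\delta/\varepsilon^2$. For $\beta$ close to one, \eqref{eq:sand} shows that its average loss is $O(\delta)$, which is $O(N^{-1/d})$ for the type lattice.
\end{remark}

In Theorem~\ref{thm:rate}, the unfavorable POMDP depends on the scheme. For the type lattice, the same threshold governs convergence when the POMDP is held fixed.

\begin{corollary}\label{cor:joint}
Let $\beta_n\in(0,1]$, and use the type lattice with denominator $n$. The following are equivalent.
\begin{itemize}
\item[(i)] For every finite-state POMDP satisfying Assumption~\ref{as:pos}, every $\mu$, and every choice of $\beta_n$-optimal $f_n$, we have $L_1(f_n,\mu)\to0$.
\item[(ii)] $\beta_n\to1$ and $n(1-\beta_n)\to\infty$.
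\end{itemize}
If (ii) fails, then one two-state POMDP violates (i) for every $\mu$ and every choice of $f_n$.
\end{corollary}

\begin{proof}
That (ii) implies (i) follows from \eqref{eq:mesh} and \eqref{eq:avg}.

Suppose that $\beta_n\le\bar\beta<1$ along a subsequence. Use the model of Step~2 with $m=2$ and a fixed $\kappa\in(\bar\beta R,R)$. Since $\rho\to0$, \eqref{eq:myopic} bounds the loss away from zero for large $n$ in the subsequence.

Suppose instead that $n(1-\beta_n)\le C$ along a subsequence, where $C\ge1$. Put $\kappa=1/(4C)$. Then $2n(1-\beta_n)\kappa\le1/2\le\beta_n$ for large $n$ in the subsequence. The set of $w$ for which $nw+1/2$ has fractional part in $(0,1/10)$ is open, nonempty, and $1/n$-periodic. By Baire's theorem, some $w\in(1/3,2/3)$ lies in this set for infinitely many $n$ in the subsequence. Theorem~\ref{thm:policy}(ii) gives loss $\kappa/2$ in $M(w,\kappa)$ for all large such $n$.
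\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The finite model approximations of \cite{SYL} do not extend to the average cost. Under the assumptions of that paper, no choice of partitions and weights makes the optimal costs converge for all models. For finite state and action spaces, positive transition probabilities restore convergence of the optimal costs, but not near optimality of the policies. Discounting restores the latter, and among point schemes and convex schemes the best worst-case rate is $N^{-1/(2d)}$.

The results have three limitations. The schemes are fixed independently of the POMDP, so weights adapted to a policy, as in \cite{Roy06}, are not covered. Neither is interpolation between grid points, as in \cite{YuBe04}. Finally, while Theorem~\ref{thm:value} holds for every scheme, we do not know whether Theorem~\ref{thm:rate} holds for schemes that combine nonconvex cells with weights other than point masses.

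\end{document}
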